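# Optimal Algorithms for Conditional Independence Testing with an Untrusted Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conditional independence testing when the tester is given a model for the law of $X$ given $Z$, as in the model-X framework, but the model may be wrong. For binary $X,Y$ and $Z\in[n]$, we determine the sample complexity up to constant factors, as a function of $n$, the distance $\epsilon$ and the model error $\alpha$. For constant $\epsilon$ it is
$$\Theta\Big(n^{2/3}+\min\Big\{\frac{n\alpha}{\log(e+n\alpha^3)},\ n^{6/7}\Big\}\Big).$$
A model is therefore as good as an exact one when $\alpha=O(n^{-1/3})$, and it stops helping when $\alpha=\Omega(n^{-1/7}\log n)$. Our testers control both error probabilities for every model, and may abstain only if the model is worse than claimed. Our lower bound holds even when the model's accuracy is guaranteed, so this protection costs only a constant factor. We also treat predictions of the law of $Z$ and of the whole joint distribution, with bounds that match for every fixed $\epsilon$.

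## 1 Introduction

Deciding from samples whether $X$ and $Y$ are independent given $Z$ is a basic step in causal discovery and variable selection. It is also expensive. For unrestricted continuous $Z$, no valid test has nontrivial power [SP20]. For binary $X,Y$ and $Z\in[n]$, Canonne, Diakonikolas, Kane and Stewart [CDKS18] showed that detecting total variation distance $\epsilon$ takes
$$\Theta\Big(\frac{\sqrt n}{\epsilon^2}+\min\Big\{\frac{n^{6/7}}{\epsilon^{8/7}},\frac{n^{7/8}}{\epsilon}\Big\}\Big)$$
samples.

The model-X framework of Candès, Fan, Janson and Lv [CFJL18] avoids these barriers by assuming that the law of $X$ given $Z$ is known. The gain can be large. If $X$ is known to be a fair coin for every value of $Z$, the task reduces to closeness testing, and $O(n^{2/3})$ samples suffice for constant $\epsilon$ [CDVV14].

Outside of randomized experiments, however, the law of $X$ given $Z$ comes from a fitted model. The effect of errors in this model has been a central question since [CFJL18]. The standard guarantee [BWBS20] bounds the excess type I error by the total variation distance between the true and modelled laws of the entire sample. In the worst case, it requires model error $O(1/s)$ for $s$ samples. Neykov, Balakrishnan and Wasserman [NBW21] note that knowing the law of $X$ given $Z$ changes the minimax problem, and they leave that variant aside. We address the following quantitative question, which to our knowledge was open:

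> *How many samples does conditional independence testing require given a model of error $\alpha$, and how many more if the test must remain valid when the model is worse than claimed?*

We answer it using the main idea of Aliakbarpour, Indyk, Rubinfeld and Silwal [AIRS24]. Their closeness tester never estimates the error of its prediction. It uses the prediction to reduce the noise of a collision statistic, and then checks from data only that the noise was in fact reduced. We apply this principle to the noise, to the bias caused by the model, and to the signal that a bad prediction could suppress.

**Measuring accuracy of the model.** The error of a model is the expectation, over $Z$, of the total variation distance between the true and modelled laws of $X$ given $Z$. Remark 2 shows that mean squared error and excess log loss give the same answer.

### 1.1 Our approach and problem formulation

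Let $p$ be the law of $(X,Y,Z)\in\{\pm1\}^2\times[n]$. We call a value $z$ a *bin*, and write
$$p_z=\Pr[Z=z],\quad a_z=\mathbb E[X\mid z],\quad b_z=\mathbb E[Y\mid z],\quad c_z=\mathrm{Cov}(X,Y\mid z).$$
Then $p$ is conditionally independent (CI) exactly when $p_zc_z=0$ for all $z$. It is *$\epsilon$-far* if its total variation distance from the set of CI distributions exceeds $\epsilon$.

A *prediction* consists of a model $\hat a\in[-1,1]^n$ and a distribution $\hat p$ on $[n]$. It is *$(\alpha,\gamma)$-accurate* if
$$\tfrac12\sum_z p_z|a_z-\hat a_z|\le\alpha\qquad\text{and}\qquad \tfrac12\sum_z|p_z-\hat p_z|\le\gamma .$$
For $\gamma=1$ the second condition is vacuous, and we have only a model of $X$ given $Z$. The following definition adapts that of [AIRS24].

**Definition 1 (Augmented tester).** An *$(\alpha,\gamma,\epsilon)$-augmented tester* receives a prediction and samples from $p$, and outputs `accept`, `reject` or `inaccurate`. For every $p$ and every prediction:

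- If the prediction is $(\alpha,\gamma)$-accurate, it outputs `inaccurate` with probability at most $0.1$.
- If $p$ is CI, it outputs `reject` with probability at most $0.1$.
- If $p$ is $\epsilon$-far, it outputs `accept` with probability at most $0.1$.

**Remark 1.** Taking the most frequent answer over independent runs reduces all three errors exponentially. Our results extend to $X,Y$ with alphabets of any fixed size. Indeed, if $p$ is $\epsilon$-far, then some pair of indicators $(\mathbf 1[X=x],\mathbf 1[Y=y])$ is $\Omega(\epsilon)$-far, and we can test every pair.

### 1.2 Our results

Our main result settles the model-X problem for every level of error.

**Theorem 1 (Informal version of Theorem 3, with $\gamma=1$).** *With an untrusted model of claimed error $\alpha\in[0,1]$, the sample complexity of conditional independence testing is*
$$\Theta\left(\frac{\sqrt n}{\epsilon^2}+\frac{n^{2/3}}{\epsilon^{4/3}}+\min\left\{\frac{n\alpha}{\epsilon^2\log(e+n\alpha^3/\epsilon^2)},\ \frac{n^{6/7}}{\epsilon^{8/7}},\ \frac{n^{7/8}}{\epsilon}\right\}\right).$$
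*The lower bound holds even if the model is guaranteed to be accurate and the tester also has an equally accurate model of $Y$ given $Z$.*

The second result concerns the type of prediction used in [AIRS24].

**Theorem 2 (Informal version of Theorem 3, with $\gamma=\alpha$).** *With an untrusted prediction of the joint distribution, of claimed total variation error $\alpha$, the sample complexity for fixed $\epsilon$ is*
$$\Theta\left(\sqrt n+\min\left\{\frac{n\alpha}{\log(e+n\alpha^2)},\ n^{6/7}\alpha^{1/7}\right\}\right).$$

Each bound has three regimes, shown in Table 1.

*Table 1: Optimal sample complexity for constant $\epsilon$. Without a prediction it is $\Theta(n^{6/7})$ [CDKS18].*

| Prediction | Small error | Intermediate error | Large error |
|---|---|---|---|
| Law of $X$ given $Z$ | $n^{2/3}$ for $\alpha\le n^{-1/3}$ | $n\alpha/\log(e+n\alpha^3)$ | $n^{6/7}$ for $\alpha\ge n^{-1/7}\log n$ |
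| Joint law | $\sqrt n$ for $\alpha\le n^{-1/2}$ | $n\alpha/\log(e+n\alpha^2)$ | $n^{6/7}\alpha^{1/7}$ for $\alpha\ge n^{-1/6}\log^{7/6}n$ |

### 1.3 Related works

Three results are closest to ours.

- **Testing without a model** [CDKS18]. This is the case $\alpha=\gamma=1$. Our screening step is a variant of their statistic. Their lower bound, like ours, hides all information in bins with at most three samples. Here we must do so while the model is wrong on only $\alpha$ mass, which can be far less than $\epsilon$.
- **Augmented closeness testing** [AIRS24]. We take from this work the three-outcome definition, the use of a prediction in the flattening of [DK16], and the norm check. We also use its device of limiting the mass of the heavy elements in the lower bound of [Val11].
- **Augmented independence testing** [AAS26]. This work treats unconditional independence. There, as for closeness, the prediction error enters through a factor $\alpha^{1/3}$, and there is no regime that is nearly linear in $\alpha$.

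**Robustness of model-X methods.** The papers [BWBS20, BCS20] bound the loss of validity of specific procedures under model error. Asymptotic power and double robustness are studied in [KR22, NCDK24]. These works do not give minimax sample complexities in terms of the model error.

**Connections to tolerant testing.** A term of the form $n\alpha/\epsilon^2$ appears in tolerant identity testing [CJKL22], and our intermediate regime has a similar origin. Gaining a logarithm through oscillating weights, and matching it by polynomial duality, are familiar from property estimation [VV11, WY16, OSW16]. The additional difficulty in our lower bound is that every bin on the null side must be exactly a product distribution.

### 1.4 Notation and organization

**Notation.** Logarithms are natural. We write $C$ for a sufficiently large constant and $\delta$ for a sufficiently small one. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and inside proofs they do not depend on $C$ or $\delta$. For a sample size $s$, we set
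$$\lambda_z=sp_z,\qquad S=\frac{s^2\epsilon^2}{n},\qquad D(B)=\sum_{z\in B}\lambda_z|c_z|\quad\text{for }B\subseteq[n].$$

**Organization.** Section 2 outlines the proofs and Section 3 states the general theorem. The upper bounds are in Section 4 and the lower bounds in Section 5. Appendix A proves three background facts.

## 2 Overview of our proofs

Without a model, estimating $c_z^2$ takes four samples from bin $z$. This is affordable for heavy bins, so the problem is to detect dependence in bins with $\lambda_z\ll1$.

**Upper bound for accurate models.** Define
$$u_z=a_z-\hat a_z,\qquad g_z=\mathbb E[(X-\hat a_z)Y\mid z]=c_z+u_zb_z.$$
Both $u_z^2$ and $g_z^2$ can be estimated from two samples. For any model,
$$c_z=0\ \Rightarrow\ g_z^2\le u_z^2,\qquad\text{and}\qquad c_z^2\le 2g_z^2+2u_z^2.\tag{1}$$
So it suffices to check that one weighted sum of the $u_z^2$ is below the signal $S$. For an accurate model this sum is $O(\alpha s)$. A Fejér-type weight lowers it to $O(\alpha s/L)$ while multiplying the noise by $e^L$. Flattening with $\hat p$ reduces the noise, and we check that reduction too.

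**Upper bound for poor models.** Here we count four-fold collisions, but only in bins predicted to be light. A prediction could now hide dependence by overestimating the mass of the dependent bins. We therefore use a two-sided check, which bounds both the noise and the number of overestimated bins.

**Lower bound.** The dependence lies in many light bins. As in [AIRS24], *masks* of total mass $O(\gamma)$ add noise. We then add *absorbers* of total mass $O(\alpha)$, on which the model is wrong. They cancel the signal exactly in bins with two or three samples. Product distributions can cancel the two-sample signal, but not the three-sample signal. For the latter, we perturb some absorbers away from independence, on the alternative side only. The resulting second-order error is no larger than the four-sample signal that the masks already hide.

## 3 Augmented conditional independence testing

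For $x>0$ define
$$\Lambda_x=\log\Big(e+\frac{n\alpha^3}{x\epsilon^2}\Big),\qquad F_x=\frac{\sqrt n}{\epsilon^2}+\frac{n^{2/3}\gamma^{1/3}}{\epsilon^{4/3}}+\min\Big\{\frac{n\alpha}{\epsilon^2\Lambda_x},\ \frac{n^{6/7}\gamma^{1/7}}{\epsilon^{8/7}},\ \frac{n^{7/8}}{\epsilon}\Big\}.$$
Call an instance *faithful* if the following hold:

- $\hat a\equiv0$, and $\hat p$ has total variation error at most $\gamma$;
- $|a_z|,|b_z|\le1/2$ for every $z$;
- $a_z=b_z=0$ outside a set of bins of total mass at most $\alpha$.

In a faithful instance, the prediction is $(\alpha,\gamma)$-accurate.

**Theorem 3.** *Let $0\le\alpha\le\gamma\le1$ with $\gamma>0$, let $0<\epsilon\le1/125$, and put $\bar\gamma=\gamma+\min\{1,\alpha/\epsilon^2\}$.*

*(a) There is an $(\alpha,\gamma,\epsilon)$-augmented tester that uses $O(F_{\bar\gamma})$ samples.*

*(b) Suppose an algorithm accepts every faithful CI instance with probability at least $0.8$, and every faithful $\epsilon$-far instance with probability at most $0.1$. Then it uses $\Omega(F_\gamma)$ samples. In particular, this holds for every augmented tester.*

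Part (a) follows from Propositions 1 and 2, and part (b) from Propositions 3 and 4.

For $\gamma=1$ we have $\bar\gamma\le2$, so the bounds match and give Theorem 1. In general, $\bar\gamma\le(1+\epsilon^{-2})\gamma$, so they differ by at most a factor $O(\log(1/\epsilon))$.

For Theorem 2, a joint prediction of error $\alpha$ induces a $(2\alpha,2\alpha)$-accurate prediction, which gives the upper bound. A faithful CI instance for $(\alpha/2,\alpha/2)$ is within $\alpha$ of $\mathrm{Unif}(\{\pm1\}^2)\otimes\hat p$, which gives the lower bound. The term $n^{2/3}\alpha^{1/3}$ is dominated by the others.

**Remark 2 (Other error measures).** Part (a) uses the model's accuracy only through $\sum_zp_zu_z^2\le4\alpha$. Faithful instances have mean squared error and conditional KL divergence $O(\alpha)$. Hence Theorem 1 holds under either of these measures.

**Remark 3 (Unknown accuracy).** The doubling search of [AIRS24] applies to Theorem 1. Start at the sample budget for $\alpha=0$ and double it until the tester is conclusive, each time using the largest affordable $\alpha$. There are $O(\log n)$ rounds, and we amplify each accordingly. With probability $0.9$, the answer is correct and the total cost is $O(\log\log n)$ times the bound at the true error.

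## 4 Upper bounds

### 4.1 Background

Our testers draw a Poisson number of samples. In a batch of $\mathrm{Poi}(s)$ samples, the bins are independent and bin $z$ receives $N_z\sim\mathrm{Poi}(\lambda_z)$ samples. Aborting when the total exceeds $100$ times its mean adds at most $0.01$ to each error probability.

**Fact 1.** *The distance of $p$ from the CI distributions lies between $\frac18\sum_zp_z|c_z|$ and $\frac12\sum_zp_z|c_z|$. In particular, if $p$ is $\epsilon$-far then $D([n])>2s\epsilon$.*

Call a statistic $T$ *$v$-stable* if $\mathbb ET\ge0$ and $\mathrm{Var}\,T\le v^2+v\,\mathbb ET$. Call the comparison of $T$ with a threshold $\theta$ *reliable* if both of the following hold:
$$\mathbb ET\le\theta/2\ \Rightarrow\ T\le\theta,\qquad\qquad T\le\theta\ \Rightarrow\ \mathbb ET\le3\theta .$$

**Fact 2.** *If $T$ is $v$-stable and $\theta\ge240v$, the comparison is reliable with probability at least $0.99$.*

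Both testers begin by screening with a statistic that ignores the prediction. In bin $z$, let $k=\lfloor N_z/4\rfloor$ and form $2k$ disjoint pairs of samples. Each pair gives an unbiased estimate $\frac12(X-X')(Y-Y')$ of $c_z$. Let $\bar\xi$ and $\bar\xi'$ be the averages of the first and last $k$ estimates. Put $Q_z=k\bar\xi\bar\xi'$, with $Q_z=0$ if $k=0$, and $Q=\sum_zQ_z$.

**Fact 3 (Adapted from [CDKS18]).** *The statistic $Q$ is $12\sqrt n$-stable. Its mean is zero if $p$ is CI, and is always $\Omega\big(\sum_z\min\{\lambda_z,\lambda_z^4\}c_z^2\big)$.*

The *screening step* rejects if $Q>3000\sqrt n$. When this comparison is reliable, it never rejects a CI distribution.

**Lemma 1.** *Suppose the screening comparison is reliable and does not reject. Then for every $\tau\in(0,1]$ and every $B\subseteq\{z:\lambda_z<1\}$,*
$$D(\{\lambda_z\ge1\})^2=O(s\sqrt n),\tag{2}$$
$$D(\{\tau\le\lambda_z<1\})^2=O\big(\sqrt n\,\min\{n/\tau^2,\ s/\tau^3\}\big),\tag{3}$$
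$$D(B)^4\le|B|^3\sum_{z\in B}\lambda_z^4c_z^2=O(|B|^3\sqrt n).\tag{4}$$

*Proof.* We have $\sum_z\min\{\lambda_z,\lambda_z^4\}c_z^2=O(\sqrt n)$. Cauchy–Schwarz and $\sum_z\lambda_z=s$ give (2). For (3), use $D^2\le(\sum\lambda_z^4c_z^2)(\sum\lambda_z^{-2})$, and note that at most $\min\{n,s/\tau\}$ bins have $\lambda_z\ge\tau$. Hölder's inequality and $|c_z|\le1$ give (4). ∎

### 4.2 Upper bound for accurate models

Fix $L\ge1$. Let $h(0)=h(1)=0$, and for $j\ge2$ let
$$h(j)=\frac{2\,(-L)^{j-2}\,j!}{(2j-2)!}.$$
Since $(2j-2)!\ge j!\,(j-2)!$, we have $|h(j)|\le2e^L$. The power series of the cosine gives
$$\psi(\lambda):=\mathbb E\,h(\mathrm{Poi}(\lambda))=\frac{2\lambda}{L}\,e^{-\lambda}\big(1-\cos\sqrt{L\lambda}\big).$$
Using $y/2-y^2/24\le1-\cos\sqrt y\le\min\{2,y/2\}$, we get
$$0\le\psi(\lambda)\le\min\{\lambda^2,\ 4\lambda/L\}\ \text{ for all }\lambda,\qquad\psi(\lambda)\ge\lambda^2/3\ \text{ for }\lambda\le1/L.\tag{5}$$

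**Augmented flattening.** Give bin $z$ the weight $1/m_z$, where $m_z=\lfloor n\hat p_z\rfloor+1$. Then $\sum_zm_z\le2n$. Let $(X_{z1},Y_{z1})$ and $(X_{z2},Y_{z2})$ be the first two samples in bin $z$. With sums over the bins that have $N_z\ge2$, define
$$W=\sum_z\frac1{m_z^2},\qquad U=\sum_z\frac{h(N_z)}{m_z}\prod_{i=1}^2(X_{zi}-\hat a_z),\qquad G=\sum_z\frac{h(N_z)}{m_z}\prod_{i=1}^2(X_{zi}-\hat a_z)Y_{zi}.$$
The statistic $W$ is a sum of independent $[0,1]$-valued terms, so it is $1$-stable. Also,
$$\mathbb EU=\sum_z\frac{\psi(\lambda_z)u_z^2}{m_z},\qquad\mathbb EG=\sum_z\frac{\psi(\lambda_z)g_z^2}{m_z},\qquad\mathrm{Var}\,U,\ \mathrm{Var}\,G\le64e^{2L}\,\mathbb EW.\tag{6}$$
Put $\nu^2=s(\gamma+\min\{1,s/n\})$.

**Lemma 2.** *If the prediction is $(\alpha,\gamma)$-accurate, then $\mathbb EW\le2\nu^2$ and $\mathbb EU\le16\alpha s/L$.*

*Proof.* We have $\Pr[N_z\ge2]\le\frac12\min\{\lambda_z,\lambda_z^2\}$. If $s>n$, this gives $\mathbb EW\le s/2\le\nu^2$.

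Otherwise we split the bins as in [AIRS24]. Bins with $p_z\le2\hat p_z$ have $\lambda_z/m_z\le2s/n$, so together they contribute at most $2s^2/n$. The other bins have $p_z\le2(p_z-\hat p_z)$. Their total mass is thus at most $2\gamma$, and they contribute at most $\gamma s$.

The second claim follows from (5) and $\sum_zp_zu_z^2\le2\sum_zp_z|u_z|\le4\alpha$. ∎

> **Algorithm 1: Pair tester** (with $\theta=S/256$)
> 1. Draw $\mathrm{Poi}(s)$ samples. If $Q>3000\sqrt n$, return `reject`.
> 2. If $W>240\nu^2$, return `inaccurate`.
> 3. If $U>\theta$, return `inaccurate`.
> 4. If $G>6\theta$, return `reject`. Otherwise return `accept`.

**Proposition 1.** *For suitable $s$ and $L$, Algorithm 1 is an $(\alpha,\gamma,\epsilon)$-augmented tester with sample complexity*
$$O\Big(\frac{\sqrt n}{\epsilon^2}+\frac{n^{2/3}\gamma^{1/3}}{\epsilon^{4/3}}+\frac{n\alpha}{\epsilon^2\Lambda_{\bar\gamma}}\Big).$$

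*Proof.* We first prove correctness under the conditions
$$s\ge C\sqrt n/\epsilon^2,\qquad S\ge Ce^L\nu,\qquad S\ge C\alpha s/L.\tag{7}$$

**Proof of correctness.** Since $\nu\ge1$, Fact 2 applies to Steps 1 and 2. If $\mathbb EW>720\nu^2$, a reliable Step 2 ends the algorithm. Otherwise, $U$ and $G$ are $O(e^L\nu)$-stable by (6), so Fact 2 applies to Steps 3 and 4 as well. Thus, with probability at least $0.96$, every comparison the algorithm makes is reliable. Assume this event.

Suppose the prediction is accurate. By Lemma 2 and (7), the means of $W$ and $U$ are at most half their thresholds. So the output is not `inaccurate`.

Suppose $p$ is CI. Step 1 does not reject. If Step 4 is reached, then $\mathbb EG\le\mathbb EU\le3\theta$ by (1), so Step 4 does not reject either.

Finally, suppose the output is `accept`. Then $\mathbb EU\le3\theta$ and $\mathbb EG\le18\theta$. By Cauchy–Schwarz, (1) and (5),
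$$D(\{\lambda_z<1/L\})^2\le2n\sum_{\lambda_z<1/L}\frac{\lambda_z^2c_z^2}{m_z}\le12n\,(\mathbb EU+\mathbb EG)\le252\,n\theta\le(s\epsilon)^2 .$$
Since $\min\{n,s\}\le\sqrt n\,\nu$, inequalities (3) and (7) give
$$D(\{1/L\le\lambda_z<1\})^2=O(nL^3\nu)=O\big((s\epsilon)^2/C\big).$$
By (2), the bins with $\lambda_z\ge1$ satisfy the same final bound. Hence $D([n])\le2s\epsilon$, and $p$ is not $\epsilon$-far.

**Analysis of sample complexity.** Let $s_0$ be the sum of the first two terms in the claimed bound, and let $s_1$ be the sum of all three. Write $\Lambda=\Lambda_{\bar\gamma}=\log(e+R)$, where $R=n\alpha^3/(\bar\gamma\epsilon^2)$, and take $L=\max\{1,\Lambda/4\}$. Consider
$$\rho(s)=\frac{S^2}{\nu^2}=\frac{s^3\epsilon^4}{n^2(\gamma+\min\{1,s/n\})}.$$
The ratio $\rho(s)/s^2$ is nondecreasing and $\rho(s)/s^3$ is nonincreasing. Moreover, $\rho(s_0)\ge1/2$ and $\rho(n\alpha/\epsilon^2)=R$. Therefore
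$$\rho(s_1)\ge\max\{1/2,\ R/\Lambda^3\}=\Omega(\sqrt{e+R})=\Omega(e^{2L}).$$
A sufficiently large constant multiple of $s_1$ thus satisfies the second condition in (7). It also satisfies the first and, since $L\ge\Lambda/4$, the third. ∎

### 4.3 Upper bound for poor models

**Proposition 2.** *Let $s_*=n^{6/7}\gamma^{1/7}/\epsilon^{8/7}$. For every $\alpha$, there is an $(\alpha,\gamma,\epsilon)$-augmented tester with sample complexity*
$$O\Big(\frac{\sqrt n}{\epsilon^2}+\min\Big\{\frac{n^{5/6}}\epsilon+s_*,\ \frac{n^{7/8}}\epsilon\Big\}\Big).$$

*Proof.* Let $s_1=\sqrt n/\epsilon^2+n^{5/6}/\epsilon+s_*$. If $s_1>n^{7/8}/\epsilon$, take $s=C(\sqrt n/\epsilon^2+n^{7/8}/\epsilon)$ and accept unless screening rejects. This is correct by (2) and (4).

**Setting up parameters.** Otherwise, let $s=Cs_1$ and $\tau=(s_1\epsilon)^2/n^{7/4}$. Then
$$n^{-1/12}\le\tau\le1,\qquad\gamma s_1\le n\tau^4,\qquad(s\epsilon)^2=C^2n^{7/4}\tau.\tag{8}$$
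We flatten with $m_z=\lfloor s\hat p_z/\tau\rfloor+1$. Keep each sample in bin $z$ with probability $1/m_z$, and let $N'_z$ count the samples kept. Then $N'_z\sim\mathrm{Poi}(\mu_z)$ with $\mu_z=\lambda_z/m_z$. The predicted mean is $\hat\mu_z=s\hat p_z/m_z<\tau$. Define $V=\sum_zV_z$, where
$$V_z=\hat\mu_z^2\,\mathbf 1[N_z'=0]-2\hat\mu_z\,\mathbf 1[N'_z=1]+2\cdot\mathbf 1[N'_z=2].$$
Direct calculation gives
$$\mathbb EV_z=e^{-\mu_z}(\mu_z-\hat\mu_z)^2\le|\mu_z-\hat\mu_z|,$$
$$\mathbb EV_z^2=e^{-\mu_z}(\hat\mu_z^4+4\hat\mu_z^2\mu_z+2\mu_z^2)\le9\tau^2+4\,\mathbb EV_z .$$
So $V$ is $4\sqrt n\tau$-stable. Note that $\sqrt n\tau\le n\tau^4$ by (8).

> **Algorithm 2: Quadruple tester**
> 1. Draw $\mathrm{Poi}(s)$ samples. If $Q>3000\sqrt n$, return `reject`.
> 2. If $V>4Cn\tau^4$, return `inaccurate`.
> 3. Draw $\mathrm{Poi}(2s)$ new samples. In this batch, let $Q'$ be the sum of $Q_z$ over bins with $m_z=1$ and exactly four samples.
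> 4. If $Q'>C\sqrt n\tau^2$, return `reject`. Otherwise return `accept`.

**Proof of correctness.** Fact 2 applies to Steps 1 and 2. If $\mathbb EV>12Cn\tau^4$, a reliable Step 2 ends the algorithm, so suppose $\mathbb EV\le12Cn\tau^4$. We have
$$\mathbb EQ'=\frac23\sum_{m_z=1}\lambda_z^4e^{-2\lambda_z}c_z^2,\qquad\mathrm{Var}\,Q'=O\Big(\sum_{m_z=1}\lambda_z^4e^{-2\lambda_z}\Big).$$
A term of the last sum is at most $16\tau^4$ if $\lambda_z\le2\tau$. Otherwise it is at most $\lambda_z^2e^{-\lambda_z}\le4\,\mathbb EV_z$. Thus $Q'$ is $O(\sqrt{Cn}\,\tau^2)$-stable, and Fact 2 applies to Step 4. With probability at least $0.97$, every comparison made is reliable. Assume this event.

If the prediction is accurate, then $\mathbb EV\le2\gamma s\le2Cn\tau^4$, so the output is not `inaccurate`. If $p$ is CI, then $\mathbb EQ=\mathbb EQ'=0$, so the output is not `reject`.

Suppose the output is `accept`. We bound $D$ on four groups of bins, using (8) throughout.

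- *Bins with $\lambda_z\ge1$.* By (2), $D^2=O((s\epsilon)^2/C)$.
- *Bins with $\tau/2\le\lambda_z<1$.* By (3), $D^2=O(n^{3/2}/\tau^2)=O(n^{7/4}\tau)=O((s\epsilon)^2/C^2)$.
- *Bins with $\lambda_z<\tau/2$ and $m_z\ge2$.* These have $\hat\mu_z\ge\tau/2$ and $\mu_z<\tau/4$, so each adds $\Omega(\tau^2)$ to $\mathbb EV$. There are therefore $O(Cn\tau^2)$ of them. By (4), $D^4=O(C^3n^{7/2}\tau^6)=O((s\epsilon)^4/C)$.
- *Bins with $\lambda_z<\tau/2$ and $m_z=1$.* Here $\sum\lambda_z^4c_z^2=O(\mathbb EQ')=O(C\sqrt n\tau^2)$. The first inequality in (4) gives $D^4=O((s\epsilon)^4/C^3)$.

Hence $D([n])\le2s\epsilon$, and $p$ is not $\epsilon$-far. ∎

*Proof of Theorem 3(a).* If the minimum in $F_{\bar\gamma}$ is its first entry, use Proposition 1. If it is the third, use Proposition 2. If it is $s_*$, then $s_*\le n\alpha/\epsilon^2\le n\gamma/\epsilon^2$. This gives $s_*^7=n^6\gamma/\epsilon^8\ge n^5s_*/\epsilon^6$, so $s_*\ge n^{5/6}/\epsilon$, and Proposition 2 again suffices. ∎

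**Remark 4 (A good prediction of $Z$ compensates for the model).** Splitting the bins as in Lemma 2 and using both upper bounds in (5) gives
$$\mathbb EU\le8\alpha s^2/n+32\gamma s/L.$$
The first term is at most $\theta/4$ when $\alpha\le\epsilon^2/10^4$. So for $\gamma<\alpha\le\epsilon^2/10^4$, Theorem 3(a) holds with $\alpha$ replaced by $\gamma$ in the bound. So does Theorem 3(b), by monotonicity. We do not characterize the remaining range $\alpha>\max\{\gamma,\epsilon^2/10^4\}$, which is not needed for Theorems 1 and 2.

## 5 Lower bounds

The first term of $F_\gamma$ follows from the standard argument of [Pan08].

**Proposition 3.** *An algorithm as in Theorem 3(b) uses $\Omega(\sqrt n/\epsilon^2)$ samples.*

*Proof.* Let $\hat p$ and the law of $Z$ be uniform, and let $a_z=b_z=0$. Compare $c\equiv0$ with $c_z=9\epsilon\zeta_z$, for independent uniform signs $\zeta_z$. All these instances are faithful, and those of the second kind are $\epsilon$-far by Fact 1. With $s$ samples and an independent copy $\zeta'$ of $\zeta$,
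$$1+\chi^2=\mathbb E\Big(1+\frac{81\epsilon^2}{n}\sum_z\zeta_z\zeta'_z\Big)^s\le\exp\big(O(s^2\epsilon^4/n)\big).$$
The two cases are therefore indistinguishable unless $s=\Omega(\sqrt n/\epsilon^2)$. ∎

### 5.1 Lower bound from masks and absorbers

We describe a bin by a pair $(t,f)$. The bin receives $\mathrm{Poi}(t)$ samples, each equal to $(x,y)$ with probability $f(x,y)/4$. We call $f$ a *table*. The *product tables* are $f_{a,b}=(1+ax)(1+by)$.

Let $q_r(t)=e^{-t}t^r/r!$. For a signed measure $\Xi$ on pairs $(t,f)$, define its $r$-th *layer* and its norm by
$$\Xi_r(x_1,y_1,\dots,x_r,y_r)=\int q_r(t)\prod_{i=1}^rf(x_i,y_i)\,d\Xi,\qquad\|\Xi\|=\sum_{r\ge0}2^r\|\Xi_r\|_\infty .$$
If a bin is drawn from a prior $\Pi$, it shows a given sequence of $r$ samples with probability $4^{-r}\Pi_r$.

For $\kappa\in(0,1]$, the signal of a light dependent bin is
$$\mathsf L=\tfrac12\delta_{(\kappa,\,1+xy)}+\tfrac12\delta_{(\kappa,\,1-xy)}-\delta_{(\kappa,\,1)},$$
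where $\delta_{(\cdot)}$ denotes a point mass. Its layers $0$ and $1$ vanish, and $\|\mathsf L_r\|_\infty\le2^rq_r(\kappa)$. Hence $\|\mathsf L\|=O(\kappa^2)$. The next lemma reduces this to almost $\kappa^4$. We prove it in Section 5.2.

**Lemma 3 (Absorbers).** *There is an absolute constant $\eta_0>0$ with the following property. For every integer $K\ge4$ with $K\kappa\le\eta_0$, there is a signed measure $\mathsf A$ of total mass zero such that:*

1. *its negative part is supported on product tables;*
2. *on its support, $t\ge\kappa$ and both marginal means lie in $[-\frac12,\frac12]$;*
3. *$\int d|\mathsf A|\le1$ and $\int t\,d|\mathsf A|=O(K\kappa^2)$;*
4. *$\|\mathsf L+\mathsf A\|=O(\kappa^4+K^22^{-K}\kappa^2)$.*

The next proposition uses $n+1$ bins, which affects only constants.

**Proposition 4.** *Suppose that $s\ge\sqrt n/\epsilon^2$ and that one of the following holds:*
$$\text{(I)}\ \ s\le\delta\,\frac{n^{2/3}\gamma^{1/3}}{\epsilon^{4/3}},\qquad\qquad\text{(II)}\ \ s\le\delta\min\Big\{\frac{n\alpha}{\epsilon^2\Lambda_\gamma},\ \frac{n^{6/7}\gamma^{1/7}}{\epsilon^{8/7}},\ \frac{n^{7/8}}\epsilon\Big\}.$$
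*Then an algorithm as in Theorem 3(b), on the bins $\{0,\dots,n\}$, uses more than $s/2$ samples.*

*Proof.* The hypotheses force $n$ to be large when $\delta$ is small.

**Setting up parameters.** Let $\kappa=125s\epsilon/n$, so that $n\kappa^2=O(S)$, and let $H=\min\{n,\gamma s\}$. We choose $\mathsf A$ so that
$$n\|\mathsf L+\mathsf A\|=O(\delta\sqrt H),\qquad n\int t\,d|\mathsf A|=O(\delta\alpha s).\tag{9}$$

In case (I), take $\mathsf A=0$. We have $s^3\le n^2/\epsilon^4\le ns^2$, so $s\le n$. Thus $\kappa\le1$ and $H=\gamma s$. Since $S^2\le\delta^3\gamma s$, (9) follows.

In case (II), let $R=n\alpha^3/(\gamma\epsilon^2)$ and $K=\lceil4\Lambda_\gamma\rceil$. From $\sqrt n/\epsilon^2\le s\le n^{7/8}/\epsilon$ we get $1/\epsilon\le n^{3/8}$. So $R\le n^2$ and $K=O(\log n)$. As $\kappa=O(\delta n^{-1/8})$, we have $K\kappa=O(\delta)$, and we take $\mathsf A$ from Lemma 3.

The second part of (9) holds because $KS=O(\delta\alpha s)$. For the first part, the last two entries in (II) give $(n\kappa^4)^2=O(\delta^7H)$. The first entry, together with $s^2\epsilon^4\ge n$, gives
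$$\frac{S^2}{\gamma s}=\frac{s^3\epsilon^4}{\gamma n^2}\le\delta^3R,\qquad\frac{S^2}{n}\le\Big(\frac{s^3\epsilon^4}{n^2}\Big)^2\le\delta^6R^2 .$$
Thus $S\le\delta(e+R)\sqrt H\le\delta e^{K/4}\sqrt H$. Hence $K^22^{-K}S=O(\delta\sqrt H)$, which proves (9).

**Constructing the distributions.** Let $\mathsf M$ be the law of a mask, for which $t$ is exponential with mean one and $f=1$. Its layers are $\mathsf M_r=2^{-r-1}$. Put $\pi=\min\{1/2,\ \gamma s/(400n)\}$. Using superscripts for positive and negative parts, define
$$\Pi_1=\tfrac14(\mathsf L^++\mathsf A^+)+\pi\mathsf M+\pi'\delta_{(\kappa,1)},\qquad\Pi_0=\tfrac14(\mathsf L^-+\mathsf A^-)+\pi\mathsf M+\pi'\delta_{(\kappa,1)}.$$
Since $\mathsf L$ and $\mathsf A$ have total mass zero, a single value $\pi'\ge0$ makes both of these probability measures.

Under hypothesis $i\in\{0,1\}$, draw $(t_z,f_z)\sim\Pi_i$ independently for $z\in[n]$, and set $(t_0,f_0)=(s,1)$. Let $T=\sum_{z\ge0}t_z\ge s$. The distribution $p$ has masses $p_z=t_z/T$ and tables $f_z$. The prediction is $\hat a\equiv0$ and $\hat p\propto(s,\kappa,\dots,\kappa)$.

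**Valid answers for each distribution.** Let $\Delta=\sum_{z\ge1}|t_z-\kappa|$. The total variation error of $\hat p$ is at most $\Delta/s$. By (9) and $\alpha\le\gamma$,
$$\mathbb E\Delta\le2n\pi+2n\int t\,d|\mathsf A|\le\gamma s/100 .$$
Only absorbers have nonzero $a_z$ or $b_z$, and by (9) their expected total mass is at most $\alpha/100$. By Markov's inequality, under either hypothesis, with probability at least $0.98$ we have $\Delta\le\gamma s$ and the instance is faithful. In that event $T\le s+n\kappa+\Delta\le3s$.

Under hypothesis $0$, every table is a product, so $p$ is CI. Under hypothesis $1$, with probability at least $0.99$, at least $n/5$ bins come from $\mathsf L^+$. Then
$$\sum_zp_z|c_z|\ge\frac{n\kappa}{15s}>8\epsilon,$$
so $p$ is $\epsilon$-far by Fact 1.

**Proof of indistinguishability.** We have $\Pi_1-\Pi_0=\frac14(\mathsf L+\mathsf A)$ and $(\Pi_0)_r\ge\pi2^{-r-1}$. So the data in one bin satisfy
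$$\chi^2\le\sum_r\frac{\|(\mathsf L+\mathsf A)_r\|_\infty^2}{16\,\pi\,2^{-r-1}}\le\frac{\|\mathsf L+\mathsf A\|^2}{\pi}=O(\delta^2/n),$$
where we used (9) and $n\pi\ge H/400$. The bins are independent, so the laws of the complete data are within total variation distance $0.1$.

Given $p$, randomly interleaving the bins' samples yields $\mathrm{Poi}(T)$ independent samples from $p$. With probability at least $0.99$, there are at least $s/2$ of them. An algorithm using at most $s/2$ samples would then accept with probability at least $0.77$ under hypothesis $0$, and at most $0.14$ under hypothesis $1$. This is a contradiction. ∎

*Proof of Theorem 3(b).* Let $s$ be $\delta$ times the second or third term of $F_\gamma$. If $s<\sqrt n/\epsilon^2$, Proposition 3 gives a lower bound of $\Omega(s)$. Otherwise Proposition 4 does. Proposition 3 also covers the first term. ∎

### 5.2 Constructing the absorbers

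We first build signed measures on $t$ that affect just one of the layers $0,\dots,K$.

**Lemma 4.** *For every integer $K\ge4$ and $j\in\{2,3\}$, there is a signed measure $\sigma_j$ on $I=[1/K,K]$ such that*
$$\int q_r\,d\sigma_j=\mathbf 1[r=j]\quad(0\le r\le K),\qquad\int(Kt)^4e^{15t}\,d|\sigma_j|=O(K^j).$$

*Proof.* On the functions $e^{-t}P(t)$ with $\deg P\le K$, consider the linear functional $P^{(j)}(0)$. It maps $q_r$ to $\mathbf 1[r=j]$. By the Hahn–Banach and Riesz theorems, it suffices to show that
$$|P(t)|\le(Kt)^4e^{16t}\ \text{ on }I\quad\Longrightarrow\quad|P^{(j)}(0)|=O(K^j).$$
Let $T_K$ be the Chebyshev polynomial of degree $K$, and set
$$J(t)=\Big(\frac{1-T_K(1-2t/K)}{2Kt}\Big)^4\Big(1-\frac tK\Big)^{16K}.$$
This is a polynomial. It has $J(0)=1$ because $T_K'(1)=K^2$, and $|J(t)|\le(Kt)^{-4}e^{-16t}\le1$ on $I$. So $J$ and $PJ$ have degree at most $21K$ and are bounded by $1$ on $I$.

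By Bernstein's growth inequality, a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ has modulus at most $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^d$ at any $\zeta\in\mathbb C$. When $I$ is rescaled to $[-1,1]$, the disc $|t|\le1/K$ lies within $8/K^2$ of an endpoint. Hence, on this disc,
$$|J|,\ |PJ|\le(1+O(1/K))^{21K}=O(1).$$
Since $J(0)=1$, the Schwarz lemma gives $|J|\ge1/2$ on a disc of radius $\Omega(1/K)$ about zero. There $|P|=O(1)$, and Cauchy's estimate finishes the proof. ∎

*Proof of Lemma 3.* Write $w_i=x_iy_i$, and let $e_2$ be the second elementary symmetric polynomial. The layers to be cancelled are
$$\mathsf L_2=q_2(\kappa)\,w_1w_2,\qquad\mathsf L_3=q_3(\kappa)\,e_2(w).$$

**Product absorbers.** Let $\beta=2\delta_{1/2}-4\delta_0+2\delta_{-1/2}$. Its moments of orders $0,1,2,3$ are $0,0,1,0$. Let $\mathsf B^{(j)}$ be the image of $\sigma_j\otimes\beta\otimes\beta$ under $(t,a,b)\mapsto(t,f_{a,b})$. It has total mass zero. Among its layers $r\le K$, only layer $j$ is nonzero, and that layer equals $e_2(x)e_2(y)$. For $j=2$, this is $w_1w_2$.

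**Perturbed absorbers.** Put $\eta=K\kappa$, and write $d\sigma_3=\varsigma(t)\,d|\sigma_3|$ with $\varsigma(t)=\pm1$. Let $(a,b)$ be uniform on $\{\pm\frac12\}^2$, and let $c=-4\eta\,\varsigma(t)\,ab$, so that $|c|=\eta$. Define
$$\mathsf D=\int\mathbb E_{a,b}\big[\delta_{(t,\ f_{a,b}+cxy)}-\delta_{(t,\ f_{a,b})}\big]\,d|\sigma_3|(t).$$
These are valid tables when $\eta\le1/4$. The measure $\mathsf D$ has total mass zero, and its non-product tables have positive weight.

To find its layers, expand $\prod_i(f_{a,b}(x_i,y_i)+cw_i)$ in powers of $c$. In layer $r$, the linear term carries the factor $\int q_r\,d\sigma_3$. So for $r\le K$ it vanishes unless $r=3$. For $r=3$, writing $k,l$ for the two indices other than $i$, it equals
$$-\frac\eta4\sum_{i=1}^3w_i(x_k+x_l)(y_k+y_l)=-\frac\eta4\big(e_2(w)+e_2(x)e_2(y)\big).$$
To see the identity, let $M=\sum w_ix_ky_l$ over ordered triples of distinct indices. The sum on the left is $2e_2(w)+M$, and $e_2(x)e_2(y)=e_2(w)+M$.

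Let $v_r=\int q_r\,d|\sigma_3|$. Since $Kt\ge1$ on $I$, Lemma 4 gives $v_2=O(K)$ and $v_3=O(1)$. Using $\mathbb Ef_{a,b}=1$ and $\mathbb Ec^3=0$ for the higher powers of $c$, we obtain $\mathsf D_0=\mathsf D_1=0$ and
$$\mathsf D_2=\eta^2v_2\,w_1w_2,\qquad\mathsf D_3=-\Big(\frac\eta4-\eta^2v_3\Big)e_2(w)-\frac\eta4\,e_2(x)e_2(y).$$
For $4\le r\le K$, only the powers $c^2,c^3,\dots$ remain. Since $f_{a,b}\le9/4$,
$$\|\mathsf D_r\|_\infty\le\eta^24^rv_r.\tag{10}$$

**Cancelling the low layers.** Take $\eta_0$ small enough that $\eta v_3\le1/8$. Define
$$\omega=\frac{q_3(\kappa)}{\eta/4-\eta^2v_3},\qquad\mathsf A=\omega\,\mathsf D+\frac{\omega\eta}4\,\mathsf B^{(3)}-\big(q_2(\kappa)+\omega\eta^2v_2\big)\mathsf B^{(2)} .$$
Then $0<\omega\le2\kappa^2/K$. By the formulas above, layers $0$ through $3$ of $\mathsf L+\mathsf A$ vanish. Property 1 holds because $\omega>0$. Property 2 holds because $t\ge1/K\ge\kappa$ and the term $cxy$ does not change the marginals.

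**Bounding the mass and the remaining layers.** The $t$-marginal of $|\mathsf A|$ is at most $O(\kappa^2)(|\sigma_2|+|\sigma_3|/K)$. Therefore
$$\int(Kt)^4e^{15t}\,d|\mathsf A|=O(K^2\kappa^2).\tag{11}$$
Since $Kt\ge1$, this gives Property 3 for small $\eta_0$.

Three contributions to $\|\mathsf L+\mathsf A\|$ remain.

- The layers $r\ge4$ of $\mathsf L$ contribute $O(\kappa^4)$.
- For the layers $4\le r\le K$ of $\mathsf A$, use (10) and $\sum_{r\ge4}8^rq_r(t)=O(t^4e^{15t})$. By Lemma 4, they contribute $O(\omega\eta^2/K)=O(\kappa^4)$.
- For the layers $r>K$ of $\mathsf A$, every table is at most $4$, and $\sum_{r>K}8^rq_r(t)\le2^{-K}e^{15t}$. By (11), they contribute $O(K^22^{-K}\kappa^2)$.

This proves Property 4. ∎

## References

- [AAS26] M. Aliakbarpour, A. Azizi, R. Stevens. Optimal prediction-augmented algorithms for testing independence of distributions. arXiv:2603.04635, 2026.
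- [AIRS24] M. Aliakbarpour, P. Indyk, R. Rubinfeld, S. Silwal. Optimal algorithms for augmented testing of discrete distributions. NeurIPS, 2024.
- [BCS20] R. F. Barber, E. Candès, R. Samworth. Robust inference with knockoffs. Annals of Statistics, 2020.
- [BWBS20] T. Berrett, Y. Wang, R. F. Barber, R. Samworth. The conditional permutation test for independence while controlling for confounders. JRSS B, 2020.
- [CDKS18] C. Canonne, I. Diakonikolas, D. Kane, A. Stewart. Testing conditional independence of discrete distributions. STOC, 2018.
- [CDVV14] S. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA, 2014.
- [CFJL18] E. Candès, Y. Fan, L. Janson, J. Lv. Panning for gold: "model-X" knockoffs for high dimensional controlled variable selection. JRSS B, 2018.
- [CJKL22] C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. COLT, 2022.
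- [DK16] I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. FOCS, 2016.
- [KR22] E. Katsevich, A. Ramdas. On the power of conditional independence testing under model-X. Electronic Journal of Statistics, 2022.
- [NBW21] M. Neykov, S. Balakrishnan, L. Wasserman. Minimax optimal conditional independence testing. Annals of Statistics, 2021.
- [NCDK24] Z. Niu, A. Chakraborty, O. Dukes, E. Katsevich. Reconciling model-X and doubly robust approaches to conditional independence testing. Annals of Statistics, 2024.
- [OSW16] A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. PNAS, 2016.
- [Pan08] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Transactions on Information Theory, 2008.
- [SP20] R. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. Annals of Statistics, 2020.
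- [Val11] P. Valiant. Testing symmetric properties of distributions. SIAM Journal on Computing, 2011.
- [VV11] G. Valiant, P. Valiant. The power of linear estimators. FOCS, 2011.
- [WY16] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Transactions on Information Theory, 2016.

## A Proofs of the background facts

*Proof of Fact 1.* We have $p(x,y\mid z)=\frac14\big((1+a_zx)(1+b_zy)+c_zxy\big)$. Deleting the terms $c_zxy$ gives a CI distribution at distance $\frac12\sum_zp_z|c_z|$.

For the other direction, let $v$ be the $2\times2$ matrix $p(\cdot,\cdot,z)$. Then $p_zc_z=4\det(v)/\|v\|_1$. Up to sign, each partial derivative of $\det(v)/\|v\|_1$ is a row sum times a column sum, divided by $\|v\|_1^2$. So this function is $1$-Lipschitz in $\ell_1$ on nonnegative matrices. It vanishes on every bin of a CI distribution $q$. Hence $\sum_zp_z|c_z|\le4\|p-q\|_1$, which is $8$ times the total variation distance. ∎

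*Proof of Fact 2.* Let $\mu=\mathbb ET$. By Chebyshev's inequality, with probability at least $0.99$,
$$|T-\mu|\le10v+10\sqrt{v\mu}\le\mu/2+60v\le\mu/2+\theta/4 .$$
Both implications follow. ∎

*Proof of Fact 3.* Fix a bin and let $k=\lfloor N_z/4\rfloor$. Each pair estimate has variance at most $4$. Hence
$$\mathbb E[Q_z\mid k]=kc_z^2,\qquad\mathrm{Var}(Q_z\mid k)\le8kc_z^2+16.$$
The Poincaré inequality for $N\sim\mathrm{Poi}(\lambda)$ states that $\mathrm{Var}\,\phi(N)\le\lambda\,\mathbb E(\phi(N+1)-\phi(N))^2$. It gives
$$\mathrm{Var}\,k\le\lambda_z\Pr[4\text{ divides }N_z+1]=\mathbb E\big[N_z\mathbf 1[4\text{ divides }N_z]\big]\le4\,\mathbb Ek .$$
Thus $\mathrm{Var}\,Q_z\le16+12\,\mathbb EQ_z$. Summing over the independent bins proves stability.

Finally, $\mathbb Ek\ge\Pr[N_z=4]=\Omega(\lambda_z^4)$ when $\lambda_z\le8$, and $\mathbb Ek\ge(\lambda_z-3)/4\ge\lambda_z/8$ otherwise. ∎
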